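# Model Reference Adaptive Control with Constrained Inputs: Matching the Saturation Function to the Projection Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive controllers for saturated plants usually carry an augmented error or a similar compensation. This paper determines when the ordinary projection law works without one. The setting is state feedback, with a matched Lipschitz ideal gain and a gain scheduled reference model that has a common Lyapunov matrix.

Firstly, we give a necessary and sufficient condition on the saturation function and the projection operator for the tracking error to vanish as the adaptation gain $\gamma$ grows. The error is required to vanish for every strictly feasible problem, from zero initial tracking error and every initial gain in the projection set. It is then $O(\gamma^{-1/2})$ uniformly in time, also for unstable plants. With column-wise projection, rectangular saturation always meets the condition. Direction preserving saturation onto a symmetric box meets it only if the outer projection radii are proportional to the input limits.

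Secondly, for rectangular saturation, column-wise projection and a scalar adaptation gain, a gain of order $\delta^{-2}$ suffices for a feasibility margin $\delta$. This order is sharp.

Thirdly, the augmented error is shown to turn the fast adaptation transient into a bias that need not vanish as $\gamma$ grows. For a strictly feasible scalar problem that the ordinary law solves, the augmented law diverges for every $\gamma>0$.

## 1 Mathematical Preliminaries

### 1.1 Projection Operator

Norms are Euclidean for vectors and Frobenius for matrices, and $\langle X,Y\rangle=\operatorname{trace}(X^{\mathsf T}Y)$. The input indices $1,\dots,m$ are partitioned into blocks. For a block $J$, we write $v_J$ for the corresponding entries of $v\in\mathbb R^m$, and $K_J$ for the corresponding columns of $K\in\mathbb R^{n\times m}$.

**Definition 1** [3, 4]. Fix radii $0<\rho_J<\bar\rho_J$ and a matrix $\Gamma=\Gamma^{\mathsf T}>0$. Put $f_J=(\|K_J\|^2-\rho_J^2)/(\bar\rho_J^2-\rho_J^2)$ and

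$$
\operatorname{Proj}_\Gamma(K,Y)_J=\begin{cases}\Gamma Y_J-f_J\dfrac{\langle K_J,\Gamma Y_J\rangle}{\langle K_J,\Gamma K_J\rangle}\,\Gamma K_J,& f_J>0\text{ and }\langle K_J,\Gamma Y_J\rangle>0,\\[2mm] \Gamma Y_J,&\text{otherwise.}\end{cases}
$$

The projection set is $\Omega_1=\{K:\|K_J\|\le\bar\rho_J\text{ for all }J\}$. The projection is *column-wise* if every block is a singleton, as in [1]. It is the *Frobenius* projection if there is only one block.

We use the following standard facts [3, 4]. The operator is locally Lipschitz, and it is positively homogeneous in $Y$. The equation $\dot K=\operatorname{Proj}_\Gamma(K,Y)$ leaves $\Omega_1$ invariant. If $\|K_J^*\|\le\rho_J$ for all $J$, then

$$
\langle K-K^*,\ \Gamma^{-1}\operatorname{Proj}_\Gamma(K,Y)-Y\rangle\le0. \tag{1}
$$

**Lemma 1.** *Let $K\in\Omega_1$. Then $\langle Y,\operatorname{Proj}_\Gamma(K,Y)\rangle\ge0$. Equality holds if and only if $K_J=\bar\rho_JY_J/\|Y_J\|$ for every block with $Y_J\ne0$, and in that case $\operatorname{Proj}_\Gamma(K,Y)=0$.*

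*Proof.* Consider a block with $Y_J\ne0$. In the second case of Definition 1 its contribution is positive. In the first case it contributes

$$
\langle Y_J,\Gamma Y_J\rangle-f_J\,\frac{\langle K_J,\Gamma Y_J\rangle^2}{\langle K_J,\Gamma K_J\rangle}.
$$

Since $f_J\le1$, the Cauchy–Schwarz inequality shows that this is nonnegative. It vanishes exactly when $f_J=1$ and $K_J$ is a positive multiple of $Y_J$. Substitution gives the last claim. ∎

### 1.2 Saturation Functions

Let $U\subset\mathbb R^m$ be compact and convex, with $0$ in its interior. Let $u_-$ be the radius of the largest ball about $0$ inside $U$, and let $u_+=\max_{u\in U}\|u\|$.

**Definition 2.** A *limiter* is a locally Lipschitz map $S:\mathbb R^m\to U$ with $S(v)=v$ for $v\in U$.

If $U$ is a box $\prod_j[a_j,b_j]$, the *rectangular* saturation $R_s$ clips each entry to its interval. For any $U$, the *direction preserving* saturation is $D_s(v)=\theta v$, where $\theta$ is the largest number in $(0,1]$ with $\theta v\in U$. For an ellipsoid, $D_s$ is the elliptical saturation used in [5].

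For $\xi\ge0$, put

$$
\mathcal U(\xi)=\{u\in U:\ \|u_J\|\le\rho_J\xi\ \text{ for all }J\}.
$$

These are the admissible inputs that a gain within the inner radii can produce at a state of norm $\xi$.

**Definition 3.** The limiter is *compatible* with the projection if

$$
v_J^{\mathsf T}\big(S_J(v)-u_J\big)\ge0 \tag{2}
$$

whenever $\xi>0$, $u\in\mathcal U(\xi)$, $\|v_I\|\le\bar\rho_I\xi$ for all blocks $I$, and $\|v_J\|=\bar\rho_J\xi$.

In words, a block that requests as much as the projection permits must receive, in the requested direction, at least as much as any input in $\mathcal U(\xi)$ would give it.

## 2 Linear Parameter Dependent Plant and Reference Model

As in [1], the plant and the reference model are

$$
\dot x=A(t)x+BS(v)+B_rr(t),\qquad \dot x_m=A_m(t)x_m+B_rr(t),\qquad x,x_m\in\mathbb R^n. \tag{3}
$$

Here $A(t)$ and $A_m(t)$ stand for $A(\alpha(t))$ and $A_m(\alpha(t))$. The schedule $\alpha(t)$ is treated as a given signal.

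**Assumption 1.** The functions $A$ and $r$ are bounded and measurable, and $B$ has full column rank. There is a Lipschitz ideal gain $K^*(t)$ with $\|K_J^*(t)\|\le\rho_J$ for all $J$, and there are $P=P^{\mathsf T}>0$ and $\lambda>0$, such that

$$
A_m=A+BK^{*\mathsf T},\qquad PA_m+A_m^{\mathsf T}P\le-\lambda P\qquad\text{for all }t.
$$

A *problem* is a choice of these data and of $x_m(0)$. Its *ideal input* is $u_m=K^{*\mathsf T}x_m$. Both $x_m$ and $u_m$ are bounded.

**Definition 4.** A problem is *strictly feasible* if there is $\delta\in(0,1)$ such that $u_m(t)\in(1-\delta)U$ and $\|K_J^*(t)\|\le(1-\delta)\rho_J$ for all $t$ and $J$.

Put $e=x-x_m$, $s=B^{\mathsf T}Pe$, $V=e^{\mathsf T}Pe$ and $M=B^{\mathsf T}PB$. The *ordinary law* is

$$
v=\hat K^{\mathsf T}x,\qquad \dot{\hat K}=\gamma\operatorname{Proj}_\Gamma(\hat K,-xs^{\mathsf T}),\qquad \hat K(0)\in\Omega_1. \tag{4}
$$

This is the law that [1] uses for plants without saturation. It receives no information about $S$ or $U$. We write $\tilde K=\hat K-K^*$. The error obeys

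$$
\dot e=A_me+B\big(S(v)-K^{*\mathsf T}x\big)=Ae+B\big(S(v)-u_m\big). \tag{5}
$$

Solutions exist for all $t\ge0$, because $S$ is bounded and $\Omega_1$ is invariant. In Sections 3 and 4, $C$ denotes constants that do not depend on $\gamma$, $t$ or $\hat K(0)$.

## 3 Adaptive Control without an Augmented Error – Part I: Compatible Limiters

### 3.1 Introduction

The standard treatment of saturation in adaptive control is the augmented error of Kárason and Annaswamy [2]. It removes the effect of the deficiency $\Delta v=v-S(v)$ from the signal that drives adaptation. Pakmehr and Yucelen [1] apply it to gain scheduled reference models with rectangular saturation. Later work covers rate limits and output feedback [5], and state constraints [8]. Other designs alter the reference model or the command [6, 9], and Turner [7] gives conditions under which the design of [6] recovers the ideal response.

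The theorems in [1, 2, 5] require a sufficiently small initial Lyapunov function, and hence a small initial gain error. They estimate $e$ by $\sup\|\Delta v\|$, which is itself a closed-loop quantity.

Without saturation, bounds of order $\gamma^{-1/2}$ for projection laws are well known [11, 12]. Hsu and Costa [10] introduced the view that a fast projection law acts like a sliding mode controller, and that view motivates the proof below.

In [1], column-wise projection and rectangular saturation are introduced as separate tools. The change of direction caused by $R_s$ is treated there as a complication. Preserving direction is also a familiar remedy in constrained multivariable control [13]. We ask which limiters allow the ordinary law to work with no compensation at all. This section gives the exact answer, which depends on the geometry of the projection. We know of no earlier result of this kind.

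Subsection 3.2 contains the estimate, its converse and the classification of limiters. Subsection 3.3 gives an example.

### 3.2 Stability Analysis

The first theorem compares (4) with a controller that knows the plant. Any decrease of $V$ of the form (6) that such a controller can enforce with inputs in $(1-\delta)\mathcal U$ is reproduced by (4), up to $C/\gamma$.

**Theorem 1.** *Let Assumption 1 hold and let $S$ be compatible with the projection. Let $c>0$, $\delta\in(0,1)$ and $\mu\in(0,\lambda)$, and let $h\ge0$ be locally integrable. Suppose that for almost every $t$, and every $e$ with $e^{\mathsf T}Pe\le c$, some $u\in(1-\delta)\,\mathcal U(\|x_m(t)+e\|)$ satisfies*

$$
2e^{\mathsf T}P\big(A(t)e+B(u-u_m(t))\big)\le-\mu\,e^{\mathsf T}Pe+h(t). \tag{6}
$$

*Then for every $\gamma>0$, on every interval $[0,T]$ on which $V\le c$, the law (4) gives*

$$
V(t)\le \exp(-\mu t)V(0)+\int_0^t\exp(-\mu(t-\tau))\,h(\tau)\,d\tau+\frac C\gamma, \tag{7}
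$$

*with $C$ independent of $T$ and $e(0)$. In particular, (7) holds for all $t$ if its right side stays below $c$.*

*Proof.* While $V\le c$, the signals $x,\dot x,s,\dot s,v$ are bounded independently of $\gamma$. Put $\xi_0=u_-/(\sum_J\bar\rho_J^2)^{1/2}$, so that $S(v)=v$ whenever $\|x\|\le\xi_0$. Let $X\ge\xi_0$ be a bound for $\|x\|$.

**Step 1: a static inequality.** Consider the compact set of all $(K,x,\sigma,u)$ with

$$
K\in\Omega_1,\qquad \xi_0/2\le\|x\|\le X,\qquad \sigma\in\mathbb R^m,\ \|\sigma\|=1,\qquad u\in(1-\delta)\,\mathcal U(\|x\|).
$$

On this set define $v=K^{\mathsf T}x$ and

$$
g=\langle x\sigma^{\mathsf T},\operatorname{Proj}_\Gamma(K,x\sigma^{\mathsf T})\rangle .
$$

The function $g$ is continuous, and it is nonnegative by Lemma 1.

Suppose that $g=0$. Lemma 1 gives $v_J=\bar\rho_J\|x\|\sigma_J/\|\sigma_J\|$ for each block with $\sigma_J\ne0$. All blocks satisfy $\|v_I\|\le\bar\rho_I\|x\|$. Applying (2) with $\xi=\|x\|$ to each block with $\sigma_J\neq0$, we obtain

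$$
\sigma^{\mathsf T}(S(v)-u')\ge0\qquad\text{for all }u'\in\mathcal U(\|x\|).
$$

Let $b=\min\{u_-,\ \tfrac12\xi_0\min_J\rho_J\}$. Then $b\sigma\in\mathcal U(\|x\|)$, so convexity allows the choice $u'=u+\delta b\sigma$. Hence $\sigma^{\mathsf T}(S(v)-u)\ge2\beta$, where $\beta=\delta b/2$.

It follows that $g$ is bounded away from zero on the compact subset where $\sigma^{\mathsf T}(S(v)-u)\le\beta$. Therefore there is $\kappa>0$ such that, on the whole set,

$$
-\sigma^{\mathsf T}(S(v)-u)\le-\beta+\kappa g. \tag{8}
$$

**Step 2: a Lyapunov function for large $\gamma\|s\|^2$.** Along a solution, put $\sigma=-s/\|s\|$ if $s\ne0$, and $\sigma=0$ otherwise. Suppose first that $s\ne0$ and $\|x\|\ge\xi_0/2$. By (5), (6) and (8),

$$
\dot V\le-\mu V+h+2s^{\mathsf T}(S(v)-u)\le-\mu V+h-2\beta\|s\|+2\kappa\|s\|g.
$$

By homogeneity, $\dot{\hat K}=\gamma\|s\|\operatorname{Proj}_\Gamma(\hat K,x\sigma^{\mathsf T})$. Since $\|\dot\sigma\|\le\|\dot s\|/\|s\|$ and $s$ is bounded,

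$$
\frac d{dt}(\sigma^{\mathsf T}v)=\gamma\|s\|g+\sigma^{\mathsf T}\hat K^{\mathsf T}\dot x+\dot\sigma^{\mathsf T}v\ \ge\ \gamma\|s\|g-\frac C{\|s\|}.
$$

Thus, for some constant $C_1>0$,

$$
\frac d{dt}\Big(V-\frac{2\kappa}\gamma\sigma^{\mathsf T}v\Big)\le-\mu V+h-2\beta\Big(\|s\|-\frac{C_1}{\gamma\|s\|}\Big). \tag{9}
$$

Suppose next that $\|x\|\le\xi_0$. There is then no saturation. With $E=\langle\tilde K,\Gamma^{-1}\tilde K\rangle$, inequality (1) and the bound on $\dot K^*$ give the usual estimate

$$
\frac d{dt}\Big(V+\frac E\gamma\Big)\le-\lambda V+\frac C\gamma. \tag{10}
$$

Let $\chi\in[0,1]$ be a Lipschitz function of $\|x\|$ that equals $0$ for $\|x\|\le\xi_0/2$ and $1$ for $\|x\|\ge\xi_0$. Define

$$
F=(1-\chi)E-2\kappa\chi\,\sigma^{\mathsf T}v,\qquad L_1=V+F/\gamma .
$$

We have $|F|\le\bar F$ and $|\dot\chi|\le C$, with $\bar F$ independent of $\gamma$. Combining (9) and (10) with weights $\chi$ and $1-\chi$ gives

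$$
\dot L_1\le-\mu V+h+C/\gamma\qquad\text{whenever }\gamma\|s\|^2\ge C_1. \tag{11}
$$

**Step 3: the part of the error not driven by the input.** Put $z=e-BM^{-1}s$ and $W=z^{\mathsf T}Pz$. Then $z^{\mathsf T}PB=0$ and $V=W+s^{\mathsf T}M^{-1}s$. By (5) and $\mu<\lambda$,

$$
\dot W=2z^{\mathsf T}PA_m(z+BM^{-1}s)\le-\mu W+C\|s\|^2. \tag{12}
$$

**Step 4: combination.** Choose $H>\bar F+C_1/\lambda_{\min}(M)$ and put

$$
L=\max\{L_1,\ W+H/\gamma\}.
$$

Then $|L-V|\le H/\gamma$. Near any time at which $s=0$ the second entry is the larger one, so $L$ is locally Lipschitz in $t$.

If the first entry attains the maximum, then $\gamma s^{\mathsf T}M^{-1}s\ge H-\bar F$, so (11) applies. If the second entry attains it, then $\gamma s^{\mathsf T}M^{-1}s\le H+\bar F$, so (12) gives $\dot W\le-\mu W+C/\gamma$. Hence

$$
\dot L\le-\mu L+h+C/\gamma
$$

almost everywhere, and integration gives (7). The final assertion follows by considering the first time at which $V=c$. ∎

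**Theorem 2.** *Fix $U$, $S$, the blocks and the radii, and consider (4) with $e(0)=0$. The following are equivalent.*

*(a) $S$ is compatible with the projection.*

*(b) For every strictly feasible problem and every $\Gamma$, there are $C$ and $\gamma_0$ such that $\sup_{t\ge0}\|e(t)\|\le C\gamma^{-1/2}$ for all $\gamma\ge\gamma_0$ and all $\hat K(0)\in\Omega_1$.*

*(c) For every strictly feasible problem, every $\Gamma$ and every $\hat K(0)\in\Omega_1$, one has $\sup_{t\ge0}\|e(t)\|\to0$ as $\gamma\to\infty$.*

*If (a) fails, there are a strictly feasible problem and an initial gain in $\Omega_1$ such that*

$$
e(t)=(1-\exp(-t))\,e_\infty,\qquad e_\infty\ne0,
$$

*for all $\gamma$ and all $\Gamma$. This problem has $n=m+1$, a constant Hurwitz matrix $A$, and a constant command.*

*Proof.* Assume (a), and let $\delta$ be as in Definition 4. Choose $c>0$ so that $e^{\mathsf T}Pe\le c$ implies $\|K^{*\mathsf T}e\|\le\delta u_-/2$ for all $t$. The input $u=K^{*\mathsf T}(x_m+e)$ then lies in $(1-\delta/2)\,\mathcal U(\|x_m+e\|)$. It satisfies (6) with $\mu=\lambda/2$ and $h=0$, so Theorem 1 gives (b). Clearly (b) implies (c).

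Now let (2) fail for some $\xi,v,J,u$. After multiplying $u$ by a number slightly below one, we may assume that $u\in(1-\delta)\,\mathcal U(\xi)$ for some $\delta>0$. Put $w=S(v)-u$. Let $d$ agree with $v$ on $J$ and vanish elsewhere. Then $d^{\mathsf T}w<0$. The matrix

$$
M=\frac{dd^{\mathsf T}}{-d^{\mathsf T}w}+I-\frac{ww^{\mathsf T}}{\|w\|^2}
$$

is positive definite and satisfies $Mw=-d$.

Let $q$ be the last coordinate vector of $\mathbb R^{m+1}$, and set

$$
B=\begin{bmatrix}I\\0\end{bmatrix},\quad A_m=-I,\quad P=\begin{bmatrix}M&0\\0&1\end{bmatrix},\quad K^*=\frac{qu^{\mathsf T}}\xi,\quad B_rr=\xi q-Bw. \tag{13}
$$

Since $q^{\mathsf T}B=0$, all eigenvalues of $A=-I-Buq^{\mathsf T}/\xi$ equal $-1$. We claim that

$$
x(t)=\xi q,\qquad \hat K(t)=\frac{qv^{\mathsf T}}\xi,\qquad x_m(t)=\xi q-(1-\exp(-t))Bw \tag{14}
$$

solves the closed loop.

Both equations in (3) hold by substitution, and $\hat K\in\Omega_1$. Moreover,

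$$
-xs^{\mathsf T}=(1-\exp(-t))\,\xi\,qd^{\mathsf T}.
$$

For $t>0$, the only nonzero block of this matrix is a positive multiple of $\hat K_J$, and $\|\hat K_J\|=\bar\rho_J$. By Lemma 1 the right side of the adaptive law vanishes, which proves the claim.

Finally, $u_m\equiv u$ and $\|K_I^*\|\le(1-\delta)\rho_I$ for all $I$, so the problem is strictly feasible. Its error has the stated form with $e_\infty=Bw\ne0$. Hence (c) fails. ∎

**Remark 1.** The solution (14) starts on the boundary of $\Omega_1$. By continuous dependence, the supremum of $\|e(t)\|$ over $t$ and over interior initial gains is also at least $\|e_\infty\|$, for every $\gamma$. We do not claim necessity when the initial gain is confined to a smaller set.

Condition (2) can be decided for the standard designs.

**Corollary 1.** *For column-wise projection:*

*(i) For any fixed radii, a compatible limiter exists if and only if $U$ is a box. On a box, $R_s$ is compatible for all radii.*

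*(ii) On a box, $S$ is compatible for all radii if and only if $v_j\big(S_j(v)-R_{s,j}(v)\big)\ge0$ for all $v$ and $j$. The only such limiter with $|S_j(v)|\le|v_j|$ for all $v$ and $j$ is $R_s$.*

*(iii) On $\prod_j[-v_{j,\max},v_{j,\max}]$, the limiter $D_s$ is compatible if and only if $\bar\rho_j/v_{j,\max}$ is independent of $j$.*

*For Frobenius projection with $m\ge2$:*

*(iv) $R_s$ is never compatible, and $D_s$ is compatible if and only if $U$ is a Euclidean ball about the origin.*

*Proof.* (i) Take $\xi$ so large that $\mathcal U(\xi)=U$, and take $v_j=\pm\bar\rho_j\xi$ with any choice of signs. By (2), the point $S(v)\in U$ maximizes all $m$ functions $\pm u_j$ over $U$ at once. Thus $U$ contains every corner of its bounding box, and so equals that box.

Conversely, let $U=\prod_j[a_j,b_j]$, $v_j=\bar\rho_j\xi$ and $u\in\mathcal U(\xi)$. Then $u_j\le\min\{v_j,b_j\}=R_{s,j}(v)$, which is (2). The case of negative $v_j$ is symmetric.

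(ii) Sufficiency follows from (i). For necessity, let $v$ have no zero entry, and take

$$
\xi=1,\qquad \bar\rho_j=|v_j|,\qquad \rho_j=(1-\varepsilon)|v_j|,\qquad u=(1-\varepsilon)R_s(v).
$$

Let $\varepsilon\to0$ in (2), and extend to all $v$ by continuity. If also $|S_j(v)|\le|v_j|$, then for $v_j>0$ we have $R_{s,j}(v)\le S_j(v)\le\min\{v_j,b_j\}=R_{s,j}(v)$. The cases $v_j<0$ and $v_j=0$ give equality as well.

(iii) By the proof of (i), $D_s$ must send a large multiple of $(\bar\rho_1,\dots,\bar\rho_m)$ to the corner $(v_{1,\max},\dots,v_{m,\max})$. This forces proportionality. Conversely, under proportionality an index with $|v_j|=\bar\rho_j\xi$ maximizes $|v_i|/v_{i,\max}$. Then $D_{s,j}(v)=R_{s,j}(v)$, and (2) follows from (i).

(iv) For large $\|v\|$, condition (2) says that $S(v)$ maximizes $v^{\mathsf T}u$ over $U$. For $R_s$ this fails at $v=(T,b_2/2,0,\dots,0)$ with $T$ large, as the point $u=(b_1,b_2,0,\dots,0)$ shows.

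For $D_s$ it implies that every boundary point $y$ of $U$ maximizes $y^{\mathsf T}u$. Two boundary points at an angle $\varphi$ then satisfy $\|y'\|\cos\varphi\le\|y\|$, and the same with $y$ and $y'$ exchanged. So $\log\|y\|$ changes by $O(\varphi^2)$ over an angle $\varphi$, and is therefore constant. Conversely, for a ball of radius $u_+$ and $\|v\|=\bar\rho\xi$, we have $v^{\mathsf T}D_s(v)=\|v\|\min\{\|v\|,u_+\}\ge v^{\mathsf T}u$ for all $u\in\mathcal U(\xi)$. ∎

For a class of stable plants, Theorem 1 also covers infeasible commands. The resulting bound involves only the excess of the *ideal* input, as in the non-adaptive anti-windup problem of Teel and Kapoor [14].

**Corollary 2.** *Let Assumption 1 hold and let $S$ be compatible. Suppose that, for all $t$ and some $\delta\in(0,1)$,*

$$
PA+A^{\mathsf T}P\le-\lambda P,\qquad \|K^*\|\le(1-\delta)\frac{u_-}{u_+}\min_J\rho_J .
$$

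*Then for every $e(0)$ there is $C$ such that, for all $\gamma>0$, $\hat K(0)\in\Omega_1$ and $t\ge0$,*

$$
V(t)\le\exp(-\tfrac\lambda2t)V(0)+\frac{2\lambda_{\max}(M)}\lambda\int_0^t\exp\big(-\tfrac\lambda2(t-\tau)\big)\operatorname{dist}\big(u_m(\tau),(1-\delta)U\big)^2d\tau+\frac C\gamma .
$$

*Proof.* For every $w\in\mathbb R^m$,

$$
2s^{\mathsf T}w\le\tfrac\lambda2V+\tfrac2\lambda w^{\mathsf T}Mw .
$$

With $w=S(v)-u_m$, equation (5) gives $\dot V\le-\lambda V/2+C$. Hence $V\le c$ for all time, with $c$ independent of $\gamma$ and $\hat K(0)$.

It remains to verify (6) with $\mu=\lambda/2$ and $h=\frac2\lambda\lambda_{\max}(M)\operatorname{dist}(u_m,(1-\delta)U)^2$. If $\|x\|\ge u_+/\min_J\rho_J$, then $\mathcal U(\|x\|)=U$, and we take for $u$ the point of $(1-\delta)U$ nearest to $u_m$. Otherwise the bound on $K^*$ gives $K^{*\mathsf T}x\in(1-\delta)\,\mathcal U(\|x\|)$, and we take $u=K^{*\mathsf T}x$. ∎

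### 3.3 Two-Input Example

Take the input limits $0.12$ and $0.15$ of the engine study in [1]. Use column-wise projection with $\rho_j=1/2$, $\bar\rho_j=1$ and $\Gamma=I$, and let $S=D_s$. In (13) choose

$$
\xi=1,\qquad v=(1,1),\qquad u=(0.10,\,0.14),\qquad M=\begin{bmatrix}1&2\\2&5\end{bmatrix}.
$$

Then $w=(0.02,-0.02)$ and $d:=-Mw=(0.02,\,0.06)$. Both entries of $d$ are positive, so both columns of $\hat K$ rest at $q$, and (14) is again a solution.

Its limit is an exponentially stable equilibrium for every $\gamma$. To see this, order the variables as $x_m$, $x_3$, $\hat K_{3j}$, $(x_1,x_2)$, $(\hat K_{1j},\hat K_{2j})$. To first order, $v_j$ depends only on $x_3$ and $\hat K_{3j}$. The linearization is therefore triangular, with diagonal entries $-1$, $-1$, $-8\gamma d_j/3$, $-1$ and $-\gamma d_j$ for the respective groups.

Thus the direction preserving loop has a stable offset that no adaptation gain removes. If $D_s$ is replaced by $R_s$, the same problem has error $O(\gamma^{-1/2})$ by Theorem 2.

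### 3.4 Conclusions

Fast adaptation solves all strictly feasible problems, from all initial gains in $\Omega_1$, exactly when (2) holds. Column-wise projection is matched by rectangular saturation, and Frobenius projection by radial saturation onto a ball. With two or more inputs, exchanging these partners destroys the property.

## 4 Adaptive Control without an Augmented Error – Part II: Small Feasibility Margins

### 4.1 Introduction

The constant in Theorem 1 comes from a compactness argument and depends on $\delta$. This section removes that dependence for rectangular saturation, and so determines how much adaptation gain is needed close to the limits. The Lyapunov function contains the integral of the saturation, in the classical manner of Lur'e and Postnikov. Its other gain-dependent term is chosen so that the projection cannot increase the sum.

### 4.2 Stability Analysis

**Theorem 3.** *Let Assumption 1 hold, with column-wise projection, $\Gamma=I$, $U=\prod_j[-v_{j,\max},v_{j,\max}]$ and $S=R_s$. Suppose that $u_m(t)\in(1-\delta)U$ for all $t$, where $\delta\in(0,1)$, and put*

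$$
c_\delta=\delta^2\lambda_{\min}(P)\min_j\,(v_{j,\max}/\rho_j)^2 .
$$

*There is $C_0$ such that $V(0)+C_0/\gamma<c_\delta$ implies*

$$
V(t)\le\exp(-\lambda t)V(0)+C_0/\gamma\qquad\text{for all }t\ge0 .
$$

*The constant $C_0$ does not depend on $\delta$, $\gamma$, $e(0)$ or $\hat K(0)$. It depends only on $B,B_r,P,\lambda$, the radii, bounds for $A,r,x_m,\dot K^*$, and positive upper and lower bounds for the limits.*

*Proof.* While $V\le c_\delta$ we have $K^{*\mathsf T}x\in U$, and $x,\dot x$ are bounded independently of $\delta$ and $\gamma$.

Fix $j$, and let $k$ and $k^*$ be the $j$th columns of $\hat K$ and $K^*$. For $x\ne0$, put $\hat x=x/\|x\|$ and write

$$
k=a\hat x+p,\qquad k^*=a^*\hat x+p^*,\qquad p,p^*\perp x .
$$

Let $\ell=v_{j,\max}/\|x\|$, so that $|a^*|\le\ell$. Let $\bar a$ be $a$ clipped to $[-\ell,\ell]$. Define

$$
\Psi=(a-a^*)^2-(|a|-\ell)_+^2+(\|p\|-\|p^*\|)_+^2 .
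$$

Then $0\le\Psi\le\|k-k^*\|^2$. The function $\Psi$ is continuously differentiable in $k$, with

$$
\tfrac12\nabla_k\Psi=(\bar a-a^*)\hat x+(\|p\|-\|p^*\|)_+\frac p{\|p\|},
$$

where the last term is zero at $p=0$.

We claim that $k^{\mathsf T}\nabla_k\Psi\ge0$ whenever $\|k\|\ge\|k^*\|$. Indeed,

$$
\tfrac12k^{\mathsf T}\nabla_k\Psi=(\bar a-a^*)a+(\|p\|-\|p^*\|)_+\|p\| .
$$

If $|a|\ge\ell$, both terms are nonnegative. If $|a|<\ell$, then $\bar a=a$, and the sum is at least

$$
\|k\|^2-aa^*-\|p\|\|p^*\|\ \ge\ \|k\|^2-\|k\|\|k^*\|\ \ge0 .
$$

By Definition 1, $\dot k/\gamma=-s_jx-\nu k$ with $\nu\ge0$, and $\nu>0$ only if $\|k\|>\rho_j\ge\|k^*\|$. The claim therefore gives

$$
\gamma^{-1}\nabla_k\Psi^{\mathsf T}\dot k\le-2s_j\big(R_{s,j}(v)-k^{*\mathsf T}x\big). \tag{15}
$$

Take $\xi_0$ and $\chi$ from the proof of Theorem 1. For $\|x\|\le\xi_0$ there is no saturation, so by (1) the function $\|k-k^*\|^2$ also satisfies (15) there. Hence

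$$
F_j=(1-\chi)\|k-k^*\|^2+\chi\Psi
$$

satisfies (15) for all $x$ under consideration. It is nonnegative and bounded. It is also Lipschitz in $(x,k^*)$, because $\chi$ vanishes near $x=0$.

By (5), $\dot V\le-\lambda V+2s^{\mathsf T}(R_s(v)-K^{*\mathsf T}x)$. For $L=V+\gamma^{-1}\sum_jF_j$ the terms in $s$ cancel, and

$$
\dot L\le-\lambda V+C/\gamma\le-\lambda L+C'/\gamma .
$$

Integration gives the estimate for as long as $V\le c_\delta$. The hypothesis then prevents $V$ from reaching $c_\delta$. ∎

### 4.3 Unstable Scalar Example

For $0<\varepsilon\le1$, let $\operatorname{sat}$ clip to $[-2-\varepsilon,\,2+\varepsilon]$, and consider

$$
\dot x=x+\operatorname{sat}(kx)+1,\qquad \dot x_m=-x_m+1,\qquad x(0)=x_m(0)=1. \tag{16}
$$

Here $k=\hat K$, $K^*=-2$, $P=\Gamma=1$, $\rho=4$ and $\bar\rho=5$. The problem is strictly feasible with margin $\delta=\varepsilon/(2+\varepsilon)$. Since

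$$
\dot e=e+2+\operatorname{sat}(kx)\ge e-\varepsilon,
$$

the state diverges once $e>\varepsilon$.

**Proposition 1.**

*(i) There is an absolute constant $C$ such that the law (4) gives $\sup_t|e|\le C\gamma^{-1/2}$ whenever $\gamma\ge C\varepsilon^{-2}$.*

*(ii) Under (4) with $k(0)=-1$, the error exceeds $\eta=\min\{1/4,(8\gamma)^{-1/2}\}$ before the input first saturates. Thus the order $\gamma^{-1/2}$ is exact, and the state diverges if $\varepsilon\le1/4$ and $\gamma\le1/(8\varepsilon^2)$.*

*(iii) Let $\varepsilon=1$ and remove the projection, so that $\dot k=-\gamma xe$. There is one initial gain for which $\sup_t|e|>1/2$ for every $\gamma>0$.*

*Proof.* (i) Apply Theorem 3, with $c_\delta=\varepsilon^2/16$.

(ii) While $0\le e\le\eta$ and $-3/2\le k\le-1$, we have

$$
|kx|\le15/8,\qquad \dot e\ge3/8,\qquad 0\le-\dot k\le5\gamma\eta/4 .
$$

This stage lasts at most $8\eta/3$. During it, $k$ falls by at most $10\gamma\eta^2/3\le5/12<1/2$. The stage therefore ends with $e$ crossing $\eta$ at positive speed, without saturation.

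(iii) Suppose that $|e|\le1/2$ for all $t$. Let $\mathbf 1$ be the indicator of $k\in[-6,0]$. Define $\phi(k)$ by $\phi(0)=0$ and $\phi'=\frac12-6\cdot\mathbf 1$, and put

$$
G=\gamma\Big(\frac{e^2}2+\frac{e^3}3\Big)+\int_0^k(2+\operatorname{sat}y)\,dy+e\,\phi(k).
$$

The quantity $e(\operatorname{sat}(kx)-\operatorname{sat}k)$ is nonnegative for $k\ge0$, zero for $k\le-6$, and at least $-6e^2$ in between. Hence, almost everywhere,

$$
\dot G=\gamma xe\big(e+\operatorname{sat}(kx)-\operatorname{sat}k\big)-\gamma xe^2\phi'+\phi\,\dot e\ \ge\ \tfrac14\gamma e^2+\phi\,\dot e .
$$

For $k\ge0$ we have $\phi=k/2$ and $\dot e\ge3/2$. For $k\le-6$ we have $\phi=k/2+36$ and $-3/2\le\dot e\le-1/2$. Thus $\phi\dot e\ge|k|/4-C$ for all $k$.

Also $G\le\gamma e^2+6|k|+18$. Consequently $\dot G\ge G/24-C_2$, with an absolute constant $C_2>0$. If $k(0)>12C_2$, then $G(0)>24C_2$, and $G$ grows exponentially. But $|\dot k|\le\gamma$ permits only linear growth, a contradiction. ∎

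### 4.4 Conclusions

In the setting of Theorem 3, an adaptation gain of order $\delta^{-2}$ is sufficient for a margin $\delta$, and in general it is necessary. The projection is essential, since the result fails when it is removed.

## 5 Adaptive Control without an Augmented Error – Part III: Comparison with the Augmented Law

### 5.1 Introduction

The augmented error hides the saturation from the adaptive law. The requested input therefore performs the same fast oscillation as it would without limits. The limiter clips this oscillation, and the plant responds to the mean of the clipped signal. This is the averaging effect known from the theory of dither [15]. This section computes the resulting error and shows that it can cause divergence.

### 5.2 Transient Analysis

With $\Delta v=v-S(v)$, the augmented law of [1, 2] is

$$
\dot e_\Delta=A_me_\Delta-K_\Delta\Delta v,\qquad e_v=e-e_\Delta,\qquad \dot{\hat K}=\gamma\operatorname{Proj}_I(\hat K,-xe_v^{\mathsf T}PB), \tag{17}
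$$

with $v=\hat K^{\mathsf T}x$ and $e_\Delta(0)=0$. We start $K_\Delta$ at its ideal value $B$. We allow any update with $\|\dot K_\Delta\|\le\gamma_\Delta\|\Delta v\|\|e_v\|$, where $\gamma_\Delta\ge0$ is fixed. This includes $K_\Delta\equiv B$.

**Theorem 4.** *Let Assumption 1 hold, and let $S$ be any limiter. Suppose that $e(0)=0$, $x(0)\ne0$, and $\|K_J^*(0)\|+\|\tilde K(0)\|<\rho_J$ for all $J$. Put*

$$
v^0(\tau)=u_m(0)+\cos(\tau M^{1/2})\,\tilde K(0)^{\mathsf T}x(0),\qquad \bar\Delta=\lim_{T\to\infty}\frac1T\int_0^T\big(v^0-S(v^0)\big)\,d\tau .
$$

*Then there are $t_0>0$ and $C$ such that the law (17) gives*

$$
\limsup_{\gamma\to\infty}\|e(t)+tB\bar\Delta\|\le Ct^2,\qquad 0\le t\le t_0 .
$$

*In particular, if $\bar\Delta\ne0$, then $\liminf_{\gamma\to\infty}\sup_t\|e(t)\|>0$.*

*Proof.* The mean $\bar\Delta$ exists because the integrand is almost periodic. All $O(\cdot)$ bounds below are uniform in $\gamma\ge1$.

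On $[0,1]$ the signals $x,\dot x,v,\Delta v$ are $O(1)$. Put

$$
Z=\gamma e_v^{\mathsf T}Pe_v+\|\tilde K\|^2+\gamma\|B-K_\Delta\|^2 .
$$

We have $\dot e_v=A_me_v+B\tilde K^{\mathsf T}x-(B-K_\Delta)\Delta v$. With (1), this gives $\dot Z\le C(1+Z)$, and so $Z(t)\le\|\tilde K(0)\|^2+O(t)$.

Thus $e_v$ and $B-K_\Delta$ are $O(\gamma^{-1/2})$. Moreover, on an interval $[0,t_0]$ independent of $\gamma$, the projection is inactive and $\|x\|\ge\|x(0)\|/2$.

On this interval, $\tilde v=\tilde K^{\mathsf T}x$ and $s_v=B^{\mathsf T}Pe_v$ satisfy

$$
\dot{\tilde v}=-\gamma\|x\|^2s_v+O(1),\qquad \dot s_v=M\tilde v+O(\gamma^{-1/2}).
$$

The complex vector $\zeta=\tilde v+i\sqrt\gamma\,\|x\|M^{-1/2}s_v$ therefore obeys

$$
\dot\zeta=i\sqrt\gamma\,\|x\|M^{1/2}\zeta+O(1).
$$

The homogeneous flow is unitary. With $\tau(t)=\sqrt\gamma\int_0^t\|x\|$, it follows that $\zeta(t)=\exp(i\tau(t)M^{1/2})\tilde v(0)+O(t)$. Taking real parts gives

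$$
v(t)=v^0(\tau(t))+O(t).
$$

Since $\|x(t)\|/\|x(0)\|=1+O(t)$, a change of variables gives

$$
\int_0^t\Delta v\,dt'=\frac1{\sqrt\gamma\,\|x(0)\|}\int_0^{\tau(t)}\big(v^0-S(v^0)\big)\,d\tau+O(t^2)=t\bar\Delta+O(t^2)+o(1)
$$

as $\gamma\to\infty$. Finally, by (17),

$$
e=e_\Delta+e_v=-B\int_0^t\Delta v\,dt'+O(t^2)+O(\gamma^{-1/2}). \qquad\blacksquare
$$

**Remark 2.** For one input clipped at $\pm v_{\max}$, pairing opposite values of the cosine shows that $\bar\Delta\ne0$ exactly when $u_m(0)\ne0$ and $|u_m(0)|+|\tilde K(0)^{\mathsf T}x(0)|>v_{\max}$. The initial request $v(0)$ need not itself be saturated.

### 5.3 Unstable Scalar Example

**Proposition 2.** *Fix $\gamma_\Delta\ge0$ and consider (16) with $k(0)=-1$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the augmented law (17) gives $x(t)\to\infty$ for every $\gamma>0$.*

*Proof.* Let $\varepsilon\le1/4$. Theorem 4 applies because $|K^*|+|\tilde K(0)|=3<\rho$. Here $v^0(\tau)=-2+\cos\tau$, so

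$$
\bar\Delta=-\frac1{2\pi}\int_0^{2\pi}(\cos\tau-\varepsilon)_+\,d\tau\le-\frac1{12}.
$$

The estimates in the proof of Theorem 4 are uniform in $\varepsilon$. Indeed, the limiters are uniformly bounded and $1$-Lipschitz, and the integrand is $2\pi$-periodic and bounded by $1$. Hence there are $t_1>0$ and $\gamma_1$, independent of $\varepsilon$, such that $e(t_1)\ge t_1/24$ for all $\gamma\ge\gamma_1$.

Now let $\gamma\le\gamma_1$. The laws (4) and (17) agree until the input first saturates. By Proposition 1(ii), the error exceeds $\min\{1/4,(8\gamma_1)^{-1/2}\}$ before that time.

Choose $\varepsilon_0$ smaller than both of these lower bounds. For every $\gamma$, the error then exceeds $\varepsilon$ at some time, and the state diverges. ∎

By Proposition 1(i), the ordinary law solves the same problem from the same initial data, with error $O(\gamma^{-1/2})$ for all large $\gamma$. Proposition 2 does not conflict with the local theorems in [1, 2], which restrict the initial data and the command.

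### 5.4 Conclusions

For strictly feasible problems and fast adaptation, the augmented error is unnecessary when the limiter is compatible with the projection, and it can be harmful.

These results concern the tracking error of the model (3). They do not assert that the gains converge or that the input stops oscillating. They also do not address delays or unmodeled dynamics, which limit $\gamma$ in practice.
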